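# Splitting a Pure Privacy Budget Costs a Logarithm in the Worst Case: A Sharp Exchange Law for Personalized Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A market that charges for privacy loss must know when several cheap purchases can replace an expensive one. We answer this question for general-purpose contracts, each of which buys one run of any mechanism satisfying pure personalized differential privacy with stated losses. The market has $n$ owners in a fixed number of groups of linear size, a fixed finite menu of contracts, and records of polynomial length, at least $n^5$ bits.

The *ratio* of a contract is the smallest groupwise ratio of its losses to those of a target contract. We prove that purchases with ratios $r_j<1$ can simulate every mechanism allowed by the target, within any fixed total variation error, once $\sum_j\ln\frac1{1-r_j}\ge\ln n+O(\ln\ln n)$. If this sum is at most $\ln n-6\ln\ln n$, then even a fully adaptive buyer making up to $\ln^2n$ purchases fails on some mechanism. In particular, simulating an arbitrary $\epsilon$-differentially private mechanism takes $(1+o(1))\log_2n$ runs at $\epsilon/2$, and $\Theta(\log n)$ runs even at $0.99\epsilon$.

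Consequently, in a large market with bounded price ratios, no contract can be replaced by cheaper purchases if and only if prices are monotone. The results are asymptotic, information-theoretic and worst case over mechanisms.

## 1 Introduction

### 1.1 Background

In a personal data market, a broker sells randomized answers and pays data owners for the resulting privacy loss. Li et al. [2] required prices in such a market to be *arbitrage free*: a buyer should not be able to assemble an answer from cheaper ones.

Zheng, Cao and Yoshikawa [1] brought personalized differential privacy [3] into this model. They obtain arbitrage-free prices by keeping the owners' losses in a fixed proportion, called a *pattern*, and by using subadditive compensation. They then restrict the range of products on sale. This relaxation, *partial arbitrage freeness*, admits some superadditive compensation functions and some mechanisms other than noise addition.

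### 1.2 Gaps and Challenges

Their work aims at a market in which owners choose their compensation, patterns can change, and the mechanism is not fixed in advance. The natural product in such a market is a privacy budget that the buyer may spend on any mechanism. Pricing it raises a basic question: *how many small budgets are worth one large budget?* There are three difficulties.

First, averaging does not answer the question. Four Laplace answers at $\epsilon/2$ match the variance of one at $\epsilon$, but the outputs of a general mechanism cannot be averaged.

Second, composition theorems [5, 6] do not answer it either. They compare two databases at a time. On one pair of neighbors, a constant number of randomized responses at $\epsilon/2$ is more informative than any $\epsilon$-private mechanism.

Third, personalized purchases may complement each other. One may be generous about the first group of owners and the next about the second, and the buyer may choose each after seeing earlier answers.

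### 1.3 Contribution

We work with a fixed finite menu, a fixed number of groups of linear size, and records of between $n^5$ and $n^{O(1)}$ bits.

First, we identify the worth of a purchase. If $r<1$ is its smallest groupwise ratio to the target losses, its worth is $\ln\frac1{1-r}$. Total worth $\ln n+O(\ln\ln n)$ suffices to simulate every mechanism allowed by the target, within any fixed error (Theorem 1).

Second, we prove a matching lower bound against adaptive buyers of arbitrary pure mechanisms who make at most $\ln^2n$ purchases (Theorem 2). One run at the target losses solves a certain search problem with probability $1-2/n$. Purchases of total worth $\ln n-6\ln\ln n$ solve it with probability at most $1/n$. The threshold is therefore
$$\prod_j(1-r_j)=\frac{(\ln n)^{\pm O(1)}}{n}.$$
To our knowledge, this law is new even for ordinary differential privacy.

Third, we determine the asymptotic cost of replicating a contract. When price ratios are $o(\log n)$, we also characterize the prices under which no contract can be replaced by cheaper purchases. They are exactly the monotone prices, so neither subadditivity nor a common pattern is needed. This guarantee concerns whole contracts, not individual queries.

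Sec. 2 defines the market and Sec. 3 states the law. Secs. 4 and 5 give the two constructions, and Sec. 6 treats pricing. Sec. 7 discusses related work and Sec. 8 concludes. Deferred proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

**Database:** A database $D$ contains one record $D[i]\in\{0,1\}^\ell$ for each of $n$ owners. Owner $i$ belongs to a public group $t(i)\in[\tau]$. Every group has at least $\alpha n$ owners, where $\alpha>0$.

**Contracts:** A contract is a nonzero vector $\theta\in[0,\infty)^\tau$. It defines the pseudometric
$$d_\theta(D,D')=\sum_{i:\,D[i]\ne D'[i]}\theta_{t(i)}.$$
We say that $\theta$ *dominates* $\epsilon$ if $\theta_t\ge\epsilon_t$ for all $t$.

**Definition 1 (Personalized differential privacy [3, 1]).** A mechanism $\mathcal M$ is $\theta$-PDP if
$$\Pr[\mathcal M(D)\in O]\le e^{\theta_{t(i)}}\Pr[\mathcal M(D')\in O]$$
for every event $O$ and all databases $D,D'$ that differ only at owner $i$.

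Iterating gives the factor $e^{d_\theta(D,D')}$ for arbitrary pairs. The case $\tau=1$ is ordinary pure differential privacy [4]. Output spaces are standard Borel and all maps are measurable.

### 2.2 Market Setup

**The broker:** The broker offers a finite menu $\Theta$ of contracts. Buying $\theta$ entitles the buyer to one run, on $D$ and with fresh randomness, of any $\theta$-PDP mechanism that she specifies.

**The buyer:** A *strategy* chooses each contract and mechanism from its own randomness and the previous answers. It then stops and produces an output. Computation is unrestricted.

**Definition 2 (Simulation).** A strategy *simulates $\mathcal M$ within $\delta$* if, for every $D$, its output distribution is within total variation distance $\delta$ of $\mathcal M(D)$.

**Standing assumptions:** The parameters $\tau$, $\alpha$ and $\Theta$, the target contract $\epsilon$, the error $\delta\in(0,1)$ and an exponent $C\ge5$ are fixed while $n$ grows. Implied constants, and the meaning of "large $n$", may depend on them.

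## 3 The Exchange Law

### 3.1 Overview

**Definition 3 (Ratio and worth).** Relative to the target $\epsilon$, the *ratio* and the *worth* of a contract $\theta$ are
$$r(\theta)=\min_{t:\,\epsilon_t>0}\frac{\theta_t}{\epsilon_t},\qquad w(\theta)=\ln\frac1{1-r(\theta)}.$$
If $r(\theta)\ge1$, that is, if $\theta$ dominates $\epsilon$, we set $w(\theta)=\infty$.

**Theorem 1 (Replication).** *There is a constant $\kappa=\kappa(\Theta,\epsilon)$ such that the following holds for large $n$ and $\ell\le n^C$. Let $\theta^1,\dots,\theta^m\in\Theta$ satisfy*
$$\sum_jw(\theta^j)\ge\ln n+\kappa\ln\ln n.$$
*Then every $\epsilon$-PDP mechanism is simulated within $\delta$ by a strategy that buys a subsequence of these contracts. For records of arbitrary finite length, any $\kappa\ln n$ or more contracts from $\Theta$ of positive ratio suffice.*

**Theorem 2 (Indivisibility).** *For large $n$ and $\ell\ge n^5$, there are an $\epsilon$-PDP mechanism $\mathcal M$, a distribution $\mathcal D$ on databases and a function $y(D)$ with the following properties.*

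1. *For every $D$ in the support of $\mathcal D$, we have $\Pr[\mathcal M(D)=y(D)]\ge1-2/n$.*
2. *Suppose that, in every execution, a strategy makes at most $\ln^2n$ purchases from $\Theta$, of total worth at most $\ln n-6\ln\ln n$. Then, for $D\sim\mathcal D$, it outputs $y(D)$ with probability at most $1/n$.*

*Hence no such strategy simulates $\mathcal M$ within any error smaller than $1-3/n$.*

The bound on the number of purchases is automatic when all ratios on the menu are positive. Taking $\tau=1$ in the two theorems gives the following.

**Corollary 1.** *Fix $0<\theta<\epsilon$ and let $n^5\le\ell\le n^C$. The least number of adaptively chosen $\theta$-differentially private runs that suffices to simulate every $\epsilon$-differentially private mechanism within $\delta$ is*
$$\frac{\ln n}{\ln\frac{\epsilon}{\epsilon-\theta}}\pm O(\ln\ln n).$$

**Example 1.** Take two groups and the target $(1,1)$. The contracts $(1,\frac12)$ and $(\frac12,1)$ differ by an exchange of pattern elements, as in [1]. Their sum exceeds the target, yet about $\log_2n$ purchases are needed. The same number is needed with $(100,\frac12)$ and $(\frac12,100)$, and it already suffices with $(\frac12,\frac12)$.

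**Remark 1 (Intuition).** Suppose that the buyer knows $g$ nats of a hash of the answer and wants to know $g'$ nats. There are $e^{g'-g}$ extensions, and a typical wrong one lies at $d_\epsilon$-distance about $g'$. A purchase of ratio $r$ suppresses it by $e^{-rg'}$. Balancing gives $g'=g/(1-r)$. The hash must grow from polylogarithmic length to length $\Theta(n)$, which gives the product law.

The need for unboundedly many purchases persists under approximate privacy, although we do not claim a sharp constant there.

**Corollary 2.** *Let $\ell\ge n^5$, and suppose that no contract in $\Theta$ dominates $\epsilon$. Allow the purchased mechanisms an additive term $\delta_0=\delta_0(n)\to0$ in Definition 1. Simulating every $\epsilon$-PDP mechanism within $\delta$ still takes $\Omega(\ln\min\{n,\ln(1/\delta_0)\})$ purchases.*

### 3.2 Key Module

Normalizing the exponential mechanism [11] can double its privacy loss, which would destroy the constant in the law. Both theorems use the following decoder, which abstains instead of normalizing. The distance to an empty set is $\infty$.

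**Lemma 1 (Decoder).** *Let $\theta$ be a contract with $e^{\theta_t}(1-1/n)\ge1$ whenever $\theta_t>0$. Let $(A_v)$ be a finite family of sets of databases such that, for every $D$,*
$$\sum_ve^{-d_\theta(D,A_v)}-\max_ve^{-d_\theta(D,A_v)}\le n^{-3}.\tag{1}$$
*Then some $\theta$-PDP mechanism outputs $v$ with probability at least $1-2/n$ on every $D\in A_v$.*

## 4 The Replication Protocol

If one of the given contracts dominates $\epsilon$, the buyer runs the target mechanism $\mathcal M$ directly. Contracts of ratio zero are skipped. We therefore assume that all ratios lie in $(0,1)$. Let $\beta$ be half the smallest positive ratio on the menu, and let $\Lambda=\sum_i\epsilon_{t(i)}=O(n)$.

**Candidates:** We use the Poisson functional representation [9]. Fix a database $D_0$. Choose densities $f_D$ of $\mathcal M(D)$ with respect to $\mathcal M(D_0)$ such that $f_{D_0}=1$ and
$$|\ln f_D-\ln f_{D'}|\le d_\epsilon(D,D')$$
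everywhere. This is possible because there are finitely many databases. In particular, $|\ln f_D|\le\Lambda$.

The buyer draws a Poisson process of points $(Y_i,T_i,L_i)$. Its intensity is the product of $\mathcal M(D_0)$, Lebesgue measure on $(0,\infty)$, and the uniform distribution on infinite bit strings. For a finite bit string $u$, put
$$E_i(D)=\frac{T_i}{f_D(Y_i)},\qquad E_u(D)=\min\{E_i(D):u\text{ is a prefix of }L_i\}.$$
Each function $\ln E_u$ is 1-Lipschitz for $d_\epsilon$. The *winner* is the point that minimizes $E_i(D)$. The buyer learns longer and longer prefixes of the winner's label $L_i$.

**Tempered purchase:** Given a prefix $u$ of length $g$ and a length $g'>g$, this mechanism outputs an extension $v$ of length $g'$ with probability proportional to $E_v(D)^{-\beta}$. It is $2\beta\epsilon$-PDP, so every available contract allows it.

**Seed:** Starting from the empty prefix, the buyer repeats a tempered purchase with $g'=g_0$ a constant number of times and keeps the most frequent answer. Both constants are chosen in the proof.

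**Warm-up:** While $g<\ln^3n$, the buyer makes one tempered purchase with $g'=g+\lfloor\beta g\rfloor$.

**Amplify:** Put $G=\ln^2n$. While $g<3\Lambda+n$, the buyer takes the next contract, of ratio $r$, and sets
$$g'=\left\lfloor\frac{g-2G}{1-r}\right\rfloor.$$
For each extension $v$ of the current prefix to length $g'$, she defines
$$A_v=\{D:E_v(D)\le n,\text{ and }E_{v'}(D)\ge e^G\text{ for every other such extension }v'\}.$$
She checks (1) for the contract $r\epsilon$, which requires no access to the data. If it holds, she buys the decoder of Lemma 1. If it fails, or if the decoder abstains, she stops with an arbitrary output.

**Output:** Among the points whose labels extend the final prefix, the buyer takes the one with the smallest $T_i$ and returns $Y_i$.

## 5 A Mechanism That Resists Replication

For Theorem 2 we may assume $\ell=n^5$, since further bits can be ignored. Number the groups so that $\epsilon_t>0$ exactly for $t\in[p]$. Set
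$$b=\lceil e^{\ln^3n}\rceil,\qquad c=\ln b+\ln^2n,\qquad Q=2^{n^4},\qquad\xi=2/\ln n.$$

**Blocks:** From each group $t\in[p]$, take $K$ disjoint blocks of $\lceil c/\epsilon_t\rceil$ owners, one for each *level* $0,\dots,K-1$. Choose $K$ as large as possible. Then $K=\Theta(n/\ln^3n)$ and $b^K=e^{O(n)}$. For large $n$, the total target loss of a block lies between $c$ and $(1+\xi)\ln b$.

**Shares:** An array $(a_{k,t})\in[Q]^{K\times p}$ defines a *valid* database. Every level-$j$ owner of group $t$ holds $(a_{j+1,t},\dots,a_{K,t})$, padded with zeros. All other owners hold the zero record. The distribution $\mathcal D$ chooses the array uniformly.

**Nested sets:** For each $k\in[K]$, fix a public table $P_k$ that maps $[Q]^p$ to permutations of $[b^k]$. The tables are chosen in the proof. A valid database determines
$$\pi_k=P_k(a_{k,1},\dots,a_{k,p}),\qquad S_j=\pi_K\circ\dots\circ\pi_{j+1}([b^j]).$$
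Thus $S_0\subset S_1\subset\dots\subset S_K=[b^K]$ and $|S_j|=b^j$. The answer $y(D)$ is the single element of $S_0$.

**Lemma 2.** *For large $n$ and any tables, the sets $A_y=\{D\text{ valid}:y(D)=y\}$ satisfy (1) for the contract $\epsilon$.*

The mechanism in Theorem 2 is the decoder for these sets.

**Remark 2 (Intuition).** The sets $S_j$ grow at almost exactly the rate that the target contract can suppress. A weaker contract cannot keep up with this growth. Erasing the first $k$ levels of any one group removes a share of each of $\pi_1,\dots,\pi_k$. This is why only the weakest group of a purchase matters.

## 6 Arbitrage-Free Pricing of Contracts

In this section, $n^5\le\ell\le n^C$. The price list $\Pi:\Theta\to(0,\infty)$ may depend on $n$.

**Definition 4 (Contract arbitrage).** The *replication cost* $R(\epsilon)$ is the infimum of the amounts $R$ such that every $\epsilon$-PDP mechanism is simulated within $\delta$ by a strategy that always pays at most $R$. The list $\Pi$ is *contract-arbitrage free* if $R(\epsilon)\ge\Pi(\epsilon)$ for all $\epsilon\in\Theta$.

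**Corollary 3.** *Suppose that $\max\Pi/\min\Pi=O(1)$, that no contract in $\Theta$ dominates $\epsilon$, and that some contract has positive ratio. Then*
$$R(\epsilon)=(1+o(1))\,\ln n\cdot\min_{\theta\in\Theta:\,w(\theta)>0}\frac{\Pi(\theta)}{w(\theta)}.$$

*Proof.* Call the minimum $\gamma$. For the upper bound, apply Theorem 1 to copies of a minimizing contract. Conversely, a strategy that pays at most $\gamma(\ln n-6\ln\ln n)$ collects worth at most $\ln n-6\ln\ln n$. It makes $O(\ln n)$ purchases, so Theorem 2 applies. ∎

**Corollary 4.** *Suppose that $\max\Pi/\min\Pi=o(\ln n)$. For large $n$, the list $\Pi$ is contract-arbitrage free if and only if $\Pi(\theta)\ge\Pi(\epsilon)$ for all $\theta,\epsilon\in\Theta$ such that $\theta$ dominates $\epsilon$.*

*Proof.* A cheaper dominating contract is an immediate arbitrage. If there is none, a strategy that pays less than $\Pi(\epsilon)$ buys only contracts of finite worth. It buys $o(\ln n)$ of them, so Theorem 2 applies. ∎

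**Example 2.** Let group $t$ use a fixed, strictly increasing compensation function $\mu_t$ with $\mu_t(0)=0$. The price
$$\Pi(\theta)=\sum_i\mu_{t(i)}(\theta_{t(i)})$$
exactly recovers the broker's cost. It is monotone, and its price ratios are bounded. It is therefore contract-arbitrage free for large $n$ on every fixed finite menu, whatever patterns that menu contains. This includes the superadditive function $e^\theta-1$ considered in [1].

**Remark 3 (Scope).** Corollary 4 says that no contract is made redundant by cheaper ones. A buyer who wants only a noisy count can still average cheap answers. A broker who wants to prevent that also needs query-level conditions such as those of [1, 2].

## 7 Related Work

Arbitrage-free pricing has been developed for database queries [17], noisy linear queries [2] and noisy models [18]. The closest market model is that of Zheng, Cao and Yoshikawa [1], who give sufficient conditions for a specified mechanism. Our finite menu plays the role of their restricted range of products. Wu et al. [19] formulate arbitrage for general statistical experiments and study revenue maximization. Chaudhuri et al. [20] and Cyffers and Ziani [21] study the value of personalized budgets for mean estimation.

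Optimal composition theorems [5, 6] determine how much privacy a sequence of mechanisms can lose. We ask which mechanisms such a sequence can reproduce. The closest earlier question is Steinke's [7]: can noisy low-sensitivity queries perform private selection? Leeman and Manurangsi [8] obtain nearly optimal error with Gaussian queries. Our prefix search builds on Steinke's tree search and on their observation that subsampling candidates creates a gap. Those papers concern one task and one kind of query, whereas our targets and purchases are arbitrary pure mechanisms.

Several other tools are borrowed. The Poisson representation is that of Li and El Gamal [9], and Liu et al. [10] use it to compress private mechanisms. Scoring an answer by its distance from the database is familiar from [3, 12]. Replacing an output by an index into public samples appears in [16]. The lower bound draws on packing arguments [13], round elimination [14] and the number-on-the-forehead model [15].

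## 8 Conclusion

For a fixed menu, large groups and polynomial-length records of at least $n^5$ bits, a purchase of ratio $r<1$ is worth $\ln\frac1{1-r}$. Replicating the target contract requires total worth $(1+o(1))\ln n$, for buyers who make at most $\ln^2n$ purchases. This leaves a broker in a large market considerable freedom in pricing whole contracts.

The bounds are asymptotic, the hard mechanism is not explicit, and the protocol is not claimed to be efficient. We leave open the worst case for very short records and the exact constant for arbitrarily long ones.

## Appendix A Missing Proofs

### Proof of Lemma 1

Let $\sigma(s)=n/(n+e^s)$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are 1-Lipschitz, and $\sigma(s)\le ne^{-s}$.

Output $v$ with probability $(1-1/n)\,\sigma(d_\theta(D,A_v))$, and abstain otherwise. The privacy inequality holds for each output $v$, because distance to a set is 1-Lipschitz. On $A_v$, the output is $v$ with probability $(n-1)/(n+1)\ge1-2/n$.

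Put $F(D)=(1-1/n)\bigl(1-\sigma(\min_vd_\theta(D,A_v))\bigr)$. By (1), the outputs other than a nearest one have total probability at most $n^{-2}$. Hence
$$\frac1n-\frac1{n^2}+F(D)\le\Pr[\text{abstain}\mid D]\le\frac1n+F(D).$$
In particular, the mechanism is well defined.

Let $D,D'$ differ at one owner of group $t$. If $\theta_t=0$, no probability changes. Otherwise, $F(D)\le e^{\theta_t}F(D')$ and $1/n\le e^{\theta_t}(1/n-1/n^2)$. Adding these gives the privacy inequality for abstention. ∎

### Proof of Theorem 1

Every purchase in Sec. 4 satisfies its contract for each fixed value of the buyer's randomness. The prefix lengths depend only on the sequence of contracts. It therefore suffices to bound the error of each step when it is given the correct prefix, and to count the purchases.

**The winner.** Fix $D$. By the mapping theorem for Poisson processes, the points $(Y_i,E_i(D),L_i)$ have intensity $\mathcal M(D)\otimes\text{Lebesgue}\otimes\text{uniform}$. So the winner's value $Y_i$ has distribution $\mathcal M(D)$, and its time $E_*$ is exponential with mean 1.

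The variables $E_v(D)$ with $|v|=g'$ are independent exponentials of rate $2^{-g'}$. Thus, for $0<s<1$,
$$\mathbb E\bigl[E_v(D)^{-s}\bigr]\le\Gamma(1-s)\,2^{-sg'}.\tag{2}$$
Given the winner, the other points form the same Poisson process restricted to times above $E_*$. Hence (2) also holds conditionally on the winner, for every $v$ that is not a prefix of its label.

**Warm-up.** By (2), a step from length $g$ errs with probability at most
$$\mathbb E\sum_{v\text{ wrong}}\Bigl(\frac{E_*}{E_v(D)}\Bigr)^\beta\le\Gamma(1+\beta)\Gamma(1-\beta)\,2^{g'-g-\beta g'}=O\bigl(2^{-\beta\lfloor\beta g\rfloor}\bigr).$$
Choose a constant $g_0\ge2/\beta$ so that the sum of these bounds over all integers $g\ge g_0$ is at most $\delta/3$. Each step multiplies $g$ by at least $1+\beta/2$, so there are $O(\ln\ln n)$ steps.

**Seed.** The ratio of the first to the second arrival time is uniform on $(0,1)$. With probability $1-\delta/6$ it is at most $1-\delta/6$. In that case, a tempered purchase returns the correct string with some probability $q\ge2^{-g_0}$, and any other given string with probability at most $(1-\delta/6)^\beta q$. By Hoeffding's inequality, a constant number of repetitions makes the most frequent answer wrong with probability at most $\delta/6$.

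**Amplify: the check succeeds.** Fix a step, a string $u$ of length $g$ and an arbitrary database $D'$. Sum over the extensions $v$ of $u$ to length $g'$:
$$X=\sum_v\min\{1,e^G/E_v(D')\}^r.$$
The terms are independent and lie in $[0,1]$. By (2), for large $n$,
$$\mathbb EX\le\Gamma(1-r)\,e^{rG}\,2^{(1-r)g'-g}\le\Gamma(1-r)(e/4)^G\le1.$$
Therefore $\mathbb Ee^X\le e^{e-1}$, and $\Pr[X>n^{C+2}]\le\exp(2-n^{C+2})$. There are at most $2^{n^{C+1}}$ databases and $2^{O(n)}$ pairs of a step and a string. So, with probability $1-o(1)$, we have $X\le n^{C+2}$ for all of them simultaneously.

Put $H=(G-\ln n)/2$. Since $\ln E_v$ is 1-Lipschitz,
$$d_\epsilon(A_v,A_{v'})\ge2H\quad(v\ne v'),\qquad d_\epsilon(D',A_v)\ge\ln E_v(D')-\ln n.$$
Thus every $v$, except for one whose set is nearest to $D'$, satisfies
$$d_\epsilon(D',A_v)\ge H+\max\{0,\ln E_v(D')-G\}.$$
The left side of (1) for the contract $r\epsilon$ is then at most $e^{-rH}X$. This is at most $n^{-3}$ for large $n$, so the check succeeds.

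**Amplify: the answers are correct.** Suppose that $E_*\le n$, and that no other point with $E_i(D)<e^G$ shares the first $\lceil\ln^3n\rceil$ bits of the winner's label. This fails with probability at most $e^{-n}+e^G2^{-\ln^3n}=o(1)$. When it holds, $D$ lies in the set $A_v$ of the correct extension at every step. Each step then errs with probability at most $2/n$.

**Amplify: the worth used.** Since $g\ge\ln^3n$,
$$g'\ge\frac{g-2G-1}{1-r}\ge\Bigl(1-\frac3{\ln n}\Bigr)\frac g{1-r}.$$
The ratios are bounded away from 0 and 1, so there are $O(\ln n)$ steps. Their errors sum to $o(1)$, and the factors $1-3/\ln n$ multiply to $\Omega(1)$. Purchases of total worth $\ln n$ would therefore raise $g$ to $\Omega(n\ln^3n)$, which exceeds $3\Lambda+n$. Seed and Warm-up use worth $O(\ln\ln n)$. For large $n$, the constant in this bound depends only on $\Theta$ and $\epsilon$.

**Output.** A point whose $T_i$ is smaller than the winner's has $E_i(D)\le e^{2\Lambda}E_*$. The expected number of such points that share the final prefix is at most $e^{2\Lambda}2^{-3\Lambda-n}\le2^{-n}$.

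The buyer thus returns the winner's value except with probability $2\delta/3+o(1)\le\delta$. This proves the first claim.

The record length was used only in Amplify. For arbitrary $\ell$, continue Warm-up until $g\ge3\Lambda+n$ and then produce the output. This takes $O(\ln n)$ purchases. ∎

### Proof of Lemma 2

Two valid databases with different answers differ in some share. They then differ throughout the level-0 block of that share's group, so their $d_\epsilon$-distance is at least $c$. Hence, for any database $D$, at most one $y$ has $d_\epsilon(D,A_y)<c/2$.

We claim that, for every integer $k\ge0$,
$$|\{y:d_\epsilon(D,A_y)<(k+1)c\}|\le n^pb^k.$$
This is trivial for $k\ge K$. For $k<K$, take $D'\in A_y$ with $d_\epsilon(D,D')<(k+1)c$. A block on which all records differ contributes at least $c$ to the distance. So there is a level $j\le k$ at which each of the $p$ blocks contains an owner on whom $D$ and $D'$ agree.

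The records of these $p$ owners in $D$ determine the set $S_j$ of $D'$. That set contains $y$ and has at most $b^k$ elements. There are at most $n^p$ choices of owners, which proves the claim.

For large $n$, the left side of (1) is therefore at most
$$n^pe^{-c/2}+n^p\sum_{k\ge1}b^ke^{-kc}=n^p\Bigl(e^{-c/2}+\sum_{k\ge1}e^{-k\ln^2n}\Bigr)\le n^{-3}.\qquad∎$$

### Proof of Theorem 2

Part 1 follows from Lemmas 1 and 2. For part 2, put
$$m=\lfloor\ln^2n\rfloor,\qquad Z=\lceil e^{n^2}\rceil,\qquad\lambda=n^4,\qquad B=n\max_{\theta\in\Theta,\,t}\theta_t.$$
Steps 1–3 hold for any tables $P_k$. Step 4 chooses tables that work against all strategies at once. By fixing its randomness, we may assume that the strategy is deterministic. We may also assume that it outputs an element of $[b^K]$.

**Step 1: A finite tree.** Let $D_0$ be the zero database. Suppose that at history $v$ the strategy buys a $\theta^v$-PDP mechanism $\mathcal M_v$. Choose densities $f_v(z\mid D)$ with respect to $\mathcal M_v(D_0)$ that equal 1 at $D_0$ and satisfy the privacy inequalities for every $z$. They lie in $[e^{-B},e^B]$.

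Build a random tree from the empty history. At each nonterminal node $v$, draw $Z$ independent answers $z_1,\dots,z_Z$ from $\mathcal M_v(D_0)$. The child $vi$ is the history extended by $z_i$, and its edge has weight $f_v(z_i\mid D)/Z$. The tree has depth at most $m$ and at most $e^{n^3}$ nodes.

The weight of a path is the product of its edge weights. Let $V_v(D)$ be the total weight of the paths from $v$ to leaves that output $y(D)$. By backward induction, the expectation of $V_{\rm root}(D)$ over the tree is the strategy's success probability on $D$. Also, $V_{\rm root}(D)\le e^{Bm}$ always.

By Hoeffding's inequality, the outgoing weights sum to at most 2 at every node and for every database, except with probability
$$e^{n^3}\,2^{n^6}\exp(-2Ze^{-2B})\le\frac{e^{-Bm}}{2n}.$$
We can therefore fix a tree with this property for which
$$\Pr[\text{success}]\le\mathbb E_{D\sim\mathcal D}\,V_{\rm root}(D)+\frac1{2n}.\tag{3}$$

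Round each density value up to a power of 2. Call the new edge weights $q_v(i\mid D)$, and redefine $V_v$ using them. Then (3) still holds, the weights come from a fixed set of $O(n)$ values, and
$$\sum_iq_v(i\mid D)\le4,\qquad q_v(i\mid D)\le2e^{d_{\theta^v}(D,D')}q_v(i\mid D').\tag{4}$$

**Step 2: Levels.** At an internal node $v$, let $r_v=r(\theta^v)$, and let $t_v\in[p]$ be a group that attains this ratio. The total worth is finite and the menu is fixed, so $r_v$ is bounded away from 1. Define
$$h_{\rm root}=1,\qquad k_v=\left\lceil\frac{h_v+1}{1-(1+\xi)r_v}\right\rceil,\qquad h_{vi}=k_v.$$
We have $h_v<k_v\le(h_v+2)/(1-(1+\xi)r_v)$. Along any path, $\sum r_v\le\sum w(\theta^v)\le\ln n$. Every level on the path is therefore at most
$$(2m+1)\exp\Bigl(\sum w(\theta^v)+O(\xi)\sum r_v\Bigr)=O(n/\ln^4n)<K.$$

For a valid $D$, let $D^v$ be obtained by setting to zero the records of group $t_v$ at levels $0,\dots,k_v-1$. Then
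$$e^{d_{\theta^v}(D,D^v)}\le b^{(1+\xi)r_vk_v}\le b^{k_v-h_v-1}.\tag{5}$$
Moreover, $D^v$ does not depend on the shares $a_{k,t_v}$ with $k\le k_v$.

**Step 3: Lists.** Fix a valid $D$. Working upward from the leaves, we define lists $W_v\subseteq S_{h_v}$ of size less than $\lambda$.

At a leaf, $W_v$ consists of the output if it lies in $S_{h_v}$, and is empty otherwise. At an internal node, put
$$U_v=\Bigl\{y:\sum_{i:\,y\in W_{vi}}q_v(i\mid D^v)\ge4\lambda\,b^{h_v-k_v}\Bigr\}.\tag{6}$$
Then $U_v\subseteq S_{k_v}$. By (4), the sums in (6) add up over all $y$ to at most $4\lambda$, so
$$|U_v|\le b^{k_v-h_v}.\tag{7}$$
Say that $v$ *overflows* if $|U_v\cap S_{h_v}|\ge\lambda$. Set $W_v=\emptyset$ if $v$ overflows, and $W_v=U_v\cap S_{h_v}$ otherwise.

Put $\eta=8\lambda/b$, and suppose that no node overflows. We claim that every node $v$ of height at most $j$ satisfies
$$y(D)\notin W_v\quad\Longrightarrow\quad V_v(D)\le j\,4^j\eta.\tag{8}$$
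The answer $y(D)$ lies in every set $S_h$, so (8) holds at leaves. For the same reason, at an internal node $y(D)\notin W_v$ implies $y(D)\notin U_v$. By (4), (5) and (6),
$$\sum_{i:\,y(D)\in W_{vi}}q_v(i\mid D)\le2b^{k_v-h_v-1}\cdot4\lambda\,b^{h_v-k_v}=\eta.$$
The children in this sum have $V_{vi}(D)\le4^{j-1}$. The other children satisfy the induction hypothesis, and their edges have total weight at most 4. Hence
$$V_v(D)\le4^{j-1}\eta+4(j-1)4^{j-1}\eta\le j\,4^j\eta,$$
which proves (8).

It remains to show that overflows, and the event $y(D)\in W_{\rm root}$, are unlikely.

**Step 4: Choosing the tables.** The purchased mechanisms may depend on the tables. The lists, however, use them only through functions that each omit one share, and there are few such functions.

A *description at level $k\in[K]$* consists of:

- a tree of depth at most $m$ with $Z$ children per internal node, labels $h_v,k_v\in[K]$ and $t_v\in[p]$, and an output in $[b^K]$ at each leaf;
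- a permutation $\pi_j$ of $[b^j]$ for every $j\ne k$;
- for each edge $(v,i)$, a function from $[Q]^p$ to the fixed set of weights that does not depend on coordinate $t_v$;
- a choice between the events "the root overflows" and "$S_0\subseteq W_{\rm root}$".

Given $a\in[Q]^p$ and a permutation $\pi_k$, a description determines all the sets $S_j$. It also determines the lists, by the recursion of Step 3 with the edge functions evaluated at $a$ in place of $q_v(i\mid D^v)$. Let $\mathcal E(a)$ be the set of permutations $\pi_k$ for which the chosen event occurs.

The tree, labels and outputs take $O(ne^{n^3})$ bits to specify, and the permutations take $e^{O(n)}$ bits. Each edge function takes $O(Q^{p-1}\ln n)$ bits. So, over all levels, there are at most $\exp(Q^{p-1}e^{2n^3})$ descriptions. This family depends on neither the tables nor the strategy.

Choose every entry $P_k(a)$ independently and uniformly. For one description, Hoeffding's inequality shows that
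$$\Pr_a[P_k(a)\in\mathcal E(a)]\le\Pr_{a,\pi}[\pi\in\mathcal E(a)]+Q^{-1/4}\tag{9}$$
fails with probability at most $\exp(-2Q^{p-1/2})$. Here $a$ and $\pi$ are independent and uniform. Since $Q^{1/2}>e^{2n^3}$ for large $n$, some choice of tables satisfies (9) for every description. We fix such a choice.

**Step 5: Applying (9).** Fix an internal node $v$ of the strategy's tree, and write $h=h_v$ and $k=k_v$. Condition on all shares except $a=(a_{k,1},\dots,a_{k,p})$.

Every internal node $u$ in the subtree of $v$ has $k_u\ge k$. By Step 2, $q_u(i\mid D^u)$ does not depend on coordinate $t_u$ of $a$. This subtree, together with the other permutations, is therefore a description at level $k$.

Now hold $a$ fixed and replace $\pi_k$ by a uniform permutation. The set $U_v$ does not change, because it is computed from the edge functions and from sets $S_j$ with $j\ge k$, none of which involves $\pi_k$. The set $S_h$ becomes a uniform $b^h$-element subset of $S_k$. By (7), it meets $U_v$ in at least $\lambda$ points with probability at most
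$$\binom{b^h}{\lambda}\Bigl(\frac{|U_v|}{b^k}\Bigr)^\lambda\le\frac1{\lambda!}.$$
By (9), the node $v$ overflows with probability at most $1/\lambda!+Q^{-1/4}$ over $D\sim\mathcal D$.

Apply the same argument to the whole tree at level 1. The list $W_{\rm root}\subseteq S_1$ does not involve $\pi_1$, and a uniform $\pi_1$ makes the element of $S_0$ uniform in $S_1$. Hence
$$\Pr[y(D)\in W_{\rm root}]\le\lambda/b+Q^{-1/4}.$$

Finally, $V_{\rm root}(D)\le4^m$ always. Combining these bounds with (8) gives
$$\mathbb E_{D\sim\mathcal D}\,V_{\rm root}(D)\le4^m\Bigl(m\eta+\frac\lambda b+Q^{-1/4}+e^{n^3}\Bigl(\frac1{\lambda!}+Q^{-1/4}\Bigr)\Bigr).$$
Since $4^m=e^{O(\ln^2n)}$ and $b\ge e^{\ln^3n}$, the right side is at most $1/(2n)$ for large $n$. By (3), the strategy succeeds with probability at most $1/n$. ∎

### Proof of Corollary 2

Let $N$ be the largest multiple of $\tau$ with $N\le\min\{\alpha n,(\log_2(1/\delta_0))^{1/7}\}$. Then $N\to\infty$. Form a submarket from $N/\tau$ owners of each group and $N^5$ bits of each of their records, with all other data set to zero.

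Suppose that a mechanism purchased under $\theta$ has densities $f_D$ on this submarket, with respect to a common measure. Put
$$f'_D=\min_{D'}e^{d_\theta(D,D')}f_{D'}.$$
Then $f'_D\le f_D$, and the functions $f'_D$ satisfy the pure privacy inequalities. Iterating the approximate inequality gives
$$\int\bigl(f_D-e^{d_\theta(D,D')}f_{D'}\bigr)_+\le e^{O(N)}\delta_0.$$
Summing over the $2^{N^6}$ databases $D'$ shows that $\int(f_D-f'_D)\le N^{-3}$ for large $N$.

Consider the mechanism that answers with subdensity $(1-N^{-2})f'_D$ and abstains otherwise. Its abstention probability lies in $[N^{-2},N^{-2}+N^{-3}]$ and does not depend on owners with $\theta_t=0$. For large $N$, it is therefore exactly $\theta$-PDP. It is also within total variation distance $2N^{-2}$ of the original mechanism.

Replacing each of $m$ purchases in this way changes a success probability by at most $2m/N^2$. Every contract has bounded worth, so Theorem 2 for the submarket gives $m=\Omega(\ln N)=\Omega(\ln\min\{n,\ln(1/\delta_0)\})$. ∎
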